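\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bS}{\mathbb S}\newcommand{\bR}{\mathbb R}\newcommand{\bN}{\mathbb N}
\newcommand{\bE}{\mathbb E}\newcommand{\bP}{\mathbb P}
\newcommand{\cF}{\mathcal F}\newcommand{\cQ}{\mathcal Q}\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}\newcommand{\cE}{\mathcal E}
\newcommand{\Per}{\operatorname{Per}}\newcommand{\Var}{\operatorname{Var}}
\newcommand{\en}{\varepsilon_n}\newcommand{\one}{\mathbf 1}\newcommand{\DD}{\mathbf D}

\title{The exact price of adaptation in simultaneous density and probability estimation on the sphere}
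\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study density estimators on the unit sphere $\bS^2$ that are also used, by integration, to estimate the probabilities of regions. When the H\"older smoothness of the density is known, a rate-optimal estimator gives the probability of each region of bounded perimeter with mean squared error $O(1/n)$. We prove that this is impossible when the smoothness is unknown. Every estimator that is rate-optimal at two smoothness levels has worst-case error at least of order $(\log n)/n$ on regions bounded by a single curve of length at most $7$. We then attain this bound by a finite-order kernel estimator with a data-driven cutoff. Given only upper bounds on the smoothness and on the H\"older norm, it has the minimax integrated risk, with no logarithmic loss, and estimates the probability of every Borel set $A$ with mean squared error $O(\Per(A)^2(\log n)/n)$. The cutoff is selected by a hierarchical partition function that detects weak bias along an unknown curve. The same statistic shows that the minimax separation rate for testing uniformity on $\bS^2$ in the $\infty$-Wasserstein distance is $\sqrt{(\log n)/n}$.
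\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations on the unit sphere $\bS^2$, such as epicentres or directions of stars, with an unknown density $f$. An estimator $\widehat f$ of $f$ is seldom the end of the analysis. It is integrated over countries, fault zones or patches of the sky, which are often chosen after it has been published. We therefore want one function $\widehat f$ that is close to $f$ and whose integrals $\widehat\bP(A)=\int_A\widehat f$ are close to the probabilities $\bP(A)=\int_Af$.

Kernel density estimators (KDEs) on the sphere go back at least to \cite{HWC}. Adaptive needlet estimators were developed in \cite{BKMP}, and rate-optimal KDEs on general metric spaces in \cite{CGKPP}. Our starting point is the work of Georgiadis and Percival \cite{GP}. They truncate the spectral KDE at a finite order and integrate it in closed form over latitude--longitude boxes. For a density of smoothness $s$ on $\bS^2$, they bound the mean squared error by $Cn^{-s/(s+1)}$, both for the density and for the probability of any measurable set. Their bandwidth and cutoff depend on $s$, and they leave a data-driven choice for future work. Their tables compare $\widehat\bP(A)$ with the observed frequency, whose mean squared error is at most $1/(4n)$ for every $A$.

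Matching this benchmark with a rate-optimal density estimator is the subject of the \emph{plug-in property} of Bickel and Ritov \cite{BR}. They showed that the property fails for the class of all bounded integrands, but can be achieved for quadrants. On the real line it is compatible with adaptation: Gin\'e and Nickl \cite{GN} constructed estimators that adapt to the smoothness and have efficient distribution functions. On the sphere the natural counterpart of an interval is a region with a boundary of bounded length. For such regions the rate $1/n$ is easy to obtain when $s$ is known; see Proposition \ref{pr:known}. This raises the following:

\medskip
\textit{Question:} Can a density estimator on the sphere adapt to unknown smoothness and still estimate the probabilities of regions of bounded perimeter at the same rate as counting?
\medskip

The answer is \emph{negative}, and the price of adaptation is exactly a factor $\log n$. Theorem \ref{th:lower} gives the lower bound. It applies to every estimator whose risk at the uniform density is polynomially smaller than the minimax risk, and hence to every adaptive one. Theorems \ref{th:density} and \ref{th:upper} give a finite-order KDE that attains the bound over any bounded range of smoothness, for a known H\"older radius. To our knowledge, neither bound was known.

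Here is the mechanism. On a two-dimensional space, a perturbation of $f$ that follows the boundary of $A$, at one dyadic scale and at the noise level, changes $\bP(A)$ by about $n^{-1/2}$, whatever the scale. An adaptive estimator must be prepared to discard about $\log n$ scales. If the signal-to-noise ratio along the boundary at scale $l$ is $\mu_l$, the discarded scales carry a bias of about $n^{-1/2}\sum_l\mu_l$. We show that such a perturbation can be hidden along a random curve when $\sum_l\mu_l^2$ is small, and can be detected along any curve when this sum is large. The critical bias is therefore $\sqrt{(\log n)/n}$. This is smaller than the largest fluctuation of the observed frequencies over such regions, which in the plane is governed by the Leighton--Shor rate $(\log n)^{3/4}n^{-1/2}$; see \cite{LS,OPW}.

Several earlier ideas enter the proofs. The lower bound is a constrained risk inequality in the spirit of \cite{BL,DSH}. Its random curves bend by equal amounts at all scales, as do the extremal curves in \cite{LS,OPW}, and we control their intersections by local nondeterminism \cite{Berman}. The selection rule follows Lepski's principle \cite{Lepski} and includes block tests as in \cite{Cai}. Detection of curves and paths in noise was studied in \cite{ADH,ACHZ}, and polymer methods were used for that purpose in \cite{CZ}. Our statistic obeys a recursion of the kind analysed for marginally relevant polymers on the diamond lattice \cite{AC}.

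Section \ref{sec:back} collects the background. Section \ref{sec:est} constructs the estimator, Section \ref{sec:prob} treats probability estimation, and Section \ref{sec:test} gives the application to testing. The proofs are in Section \ref{sec:app} (the Appendix).

\subsection*{Notation.}
We write $\sigma$ for the uniform probability measure on $\bS^2$ and $\rho$ for the geodesic distance. Densities, the norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\sigma$, so the uniform density is $1$. The empirical measure is $\bP_n$, and
\[
\en:=\sqrt{(\log n)/n}.
\]
The constants $c,C>0$ may change from line to line and never depend on $n$, $f$ or $A$. The same holds for the threshold implicit in ``for large $n$''. Estimators may be randomized and may take negative values.

\section{Background}\label{sec:back}

\subsection{The underlying geometry}
The \emph{perimeter} $\Per(A)$ of a Borel set $A$ is the infimum of $\liminf_m4\pi\|\nabla\varphi_m\|_1$ over sequences of smooth functions $\varphi_m\to\one_A$ in $L^1$. If $\partial A$ is piecewise smooth, this is its length. By a \emph{Jordan domain} we mean a region bounded by one smooth simple closed curve. For a bounded function $u$ with $\int u\,d\sigma=0$, put
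\[
\|u\|_*:=\sup\Big\{\frac{|\int_Du\,d\sigma|}{\Per(D)}:\ D\text{ a Jordan domain}\Big\}.
\]
The indicator of a set with smooth boundary is a constant plus a sum of indicators of Jordan domains, one for each boundary component. Sard's theorem, the coarea formula and approximation therefore give, for Lipschitz $\varphi$ and Borel $A$,
\begin{equation}\label{eq:dual}
|\langle u,\varphi\rangle|\le4\pi\|u\|_*\|\nabla\varphi\|_1,\qquad\Big|\int_Au\,d\sigma\Big|\le\|u\|_*\Per(A).
\end{equation}
The isoperimetric inequality gives
\begin{equation}\label{eq:iso}
\min\{\sigma(A),1-\sigma(A)\}\le C\Per(A)^2,\qquad\text{and hence}\qquad\|u\|_*\le C\|u\|_2.
\end{equation}

For $s=m+\beta$ with an integer $m\ge0$ and $0<\beta\le1$, let $\|f\|_{C^s}$ be the usual $C^{m,\beta}$ norm of $x\mapsto f(x/|x|)$ on $\{1/2\le|x|\le2\}$. We fix $M\ge2$ and denote by $\cF_s$ the class of densities with $\|f\|_{C^s}\le M$. Its members satisfy $f\le M$. The minimax mean integrated squared error over $\cF_s$ has order $n^{-s/(s+1)}$; see \cite{BKMP,CGKPP}.

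\subsection{Density estimation with known smoothness}
Fix an even $C^\infty$ symbol $g:\bR\to[0,1]$ with $g=1$ on $[0,1/2]$ and $g=0$ on $[1,\infty)$. With $P_\ell$ the Legendre polynomials, define
\[
K_j(x,y):=\sum_{0\le\ell<2^j}(2\ell+1)g(2^{-j}\ell)P_\ell(x\cdot y),\qquad\widehat f_j(x):=\frac1n\sum_{i=1}^nK_j(x,X_i).
\]
These are finite-order KDEs of the type considered in \cite{GP}, with $\ell$ in place of $\sqrt{\ell(\ell+1)}$. We identify kernels with their integral operators, so that $\widehat f_j=K_j\bP_n$. The operators $K_j$ and $I-K_j$ are self-adjoint contractions of $L^2$. Moreover $K_j1=1$, $K_jK_{j-1}=K_{j-1}$, $|K_j|\le4^j$ and $\|K_j(x,\cdot)\|_2\le2^j$.

We use the standard localization and Jackson estimates \cite[Section 2.6 and Chapter 4]{DaiXu}:
\begin{gather}
|K_j(x,y)|+2^{-j}|\nabla_xK_j(x,y)|\le C4^j(1+2^j\rho(x,y))^{-4},\label{eq:loc}\\
\|f-K_jf\|_\infty\le C2^{-js},\qquad f\in\cF_s.\label{eq:jackson}
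\end{gather}
For smooth $\varphi$, the mean of $|\varphi(x)-\varphi(y)|$ over pairs at distance $t$ is at most $t\|\nabla\varphi\|_1$. Integrating this against \eqref{eq:loc} and using $K_j1=1$ gives
\begin{equation}\label{eq:BV}
2^j\|\varphi-K_j\varphi\|_1+\|\nabla K_j\varphi\|_1\le C\|\nabla\varphi\|_1.
\end{equation}
The next elementary fact is our benchmark.

\begin{proposition}\label{pr:known}
Let $s>0$ and $2^j\asymp n^{1/(2s+2)}$. For every $f\in\cF_s$ and every Borel set $A$,
\[
\bE_f\|\widehat f_j-f\|_2^2\le Cn^{-s/(s+1)},\qquad\bE_f\Big(\int_A\widehat f_j\,d\sigma-\bP(A)\Big)^2\le\frac{C\Per(A)^2}{n}.
\]
\end{proposition}

\subsection{Cells and piecewise polynomials}
Divide each face of the cube $[-1,1]^3$ into $4^l$ equal squares and project them radially onto $\bS^2$. This gives a partition $\cQ_l$ into $6\cdot4^l$ \emph{cells} of measure $\asymp4^{-l}$. Each cell has four children. After adding a root above the six faces, we regard the cells as a tree.

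Fix $r\in\bN$. Let $V_l$ be the space of functions that are, on each cell of $\cQ_l$, polynomials of degree at most $r$ in the face coordinates. Let $\Pi_l$ be the orthogonal projection of $L^2(\sigma)$ onto $V_l$. For $Q\in\cQ_l$, the functions in $V_{l+1}\ominus V_l$ supported in $Q$ form a space of dimension $m_0=3\binom{r+2}2$. We collect an orthonormal basis of it in a vector $\psi_Q$, as in \cite{Alpert}.

Equivalence of norms on polynomials gives $|\psi_Q|\le C2^l$ and $\|\Pi_l(x,\cdot)\|_2\le C2^l$, and shows that the $\Pi_l$ are uniformly bounded on $L^\infty$. Taylor's formula then gives, for $f\in\cF_s$ with $s\le r$,
\begin{equation}\label{eq:taylor}
\|f-\Pi_lf\|_\infty\le C2^{-ls},\qquad|\langle f,\psi_Q\rangle|\le C2^{-l(s+1)},\quad Q\in\cQ_l.
\end{equation}

\section{Rate-optimal estimators with a data-driven cutoff}\label{sec:est}

Let $j_0$ be the least integer with $4^{j_0}\ge\log n$, let $J$ be the largest integer with $2^J\le1/\en$, and set
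\[
k_0:=\lceil(\log n)^{1/4}\rceil,\qquad\nu:=n/240,\qquad\delta:=1/(200Mm_0).
\]
Draw $120$ independent Poisson numbers of mean $\nu$, and cut consecutive groups of these sizes from the sample. Arrange the groups in $60$ pairs. For one pair $(\mathcal N,\mathcal N')$ put
\[
Y_Q:=\nu^{-1/2}\sum_{x\in\mathcal N}\psi_Q(x),\qquad Y'_Q:=\nu^{-1/2}\sum_{x\in\mathcal N'}\psi_Q(x).
\]
Both are estimates of $\mu_Q:=\sqrt\nu\,\langle f,\psi_Q\rangle$.

A \emph{window above $j$} is a pair of integers $(b,k)$ with
\[
k\ge k_0,\qquad j+4k\le b\le J-2j_0-k.
\]
Given a window, we first estimate the energy of $f$ on $k$ consecutive levels inside each $Q\in\cQ_b$:
\begin{equation}\label{eq:leaf}
U_Q:=\sum_{l=b}^{b+k-1}2^{b-l}\sum_{Q'\in\cQ_l,\ Q'\subset Q}Y_{Q'}\cdot Y'_{Q'},\qquad Z_Q:=\Big(1+\frac\delta kU_Q\Big)_+.
\end{equation}
We then move up the tree, for $k$ levels, by the recursion
\begin{equation}\label{eq:rec}
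Z_Q:=\prod_{Q'\text{ child of }Q}\frac{1+Z_{Q'}}2.
\end{equation}
The $60$ pairs give $60$ copies $Z_Q^{(p)}$. For $b-k\le i\le b$ define
\[
S_Q:=\log\max\Big\{1,\ \sqrt k\min_{p\le60}\big(Z_Q^{(p)}-1\big)\Big\},\qquad
\Xi(b,k,i):=\max_{\cR}\Big\{60\sum_{Q\in\cR\cap\cQ_i}S_Q-6|\cR|\Big\},
\]
where $\cR$ runs over the finite subtrees that contain the root.

Let $\lambda=\lambda(M,r,g)\ge31$ be the constant of Lemma \ref{le:block} below. An integer $j\in[j_0,J]$ is \emph{accepted} if the following three conditions hold:
\begin{itemize}
\item[(A1)] $\|(\Pi_{l+1}-\Pi_l)\bP_n\|_{L^2(B)}\le3\lambda\en$ for all $j\le l<J$ and $B\in\cQ_{l-j_0}$;
\item[(A2)] $\Xi(b,k,i)\le10\log n$ for all windows $(b,k)$ above $j$ and all $b-k\le i\le b$;
\item[(A3)] $\|(\Pi_j-K_{j-1})\bP_n\|_{L^2(B)}\le3\lambda\en$ for all $B\in\cQ_{j-j_0}$.
\end{itemize}
If the group sizes add up to more than $n$, we declare (A2) false. Let $\widehat\jmath$ be the least accepted index, or $J$ if there is none. Our estimator is
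\begin{equation}\label{eq:est}
\widehat f:=\widehat f_{\widehat\jmath}.
\end{equation}
It depends on $M$ and $r$, but not on $s$.

\begin{theorem}\label{th:density}
Let $0<s\le r$. For large $n$ and every $f\in\cF_s$, the estimator \eqref{eq:est} satisfies
\[
\bE_f\|\widehat f-f\|_2^2\le Cn^{-s/(s+1)},\qquad\sup_{x\in\bS^2}\bE_f\big(\widehat f(x)-f(x)\big)^2\le C\Big(\frac{\log n}n\Big)^{s/(s+1)}.
\]
With probability at least $1-n^{-4}$, its order is at most $Cn^{1/(2s+2)}$.
\end{theorem}

The new feature of the rule is that it controls the bias over all regions at once. This is the content of the next result, which assumes no smoothness.

\begin{proposition}\label{pr:key}
There is a constant $C_*=C_*(M,r,g)$ such that the following holds for large $n$, every density $f\le M$ and every $j\in[j_0,J]$.
\begin{itemize}
\item[(i)] If $|\mu_Q|\le2^{j-l}$ for all $l\ge j$ and $Q\in\cQ_l$, then (A1) and (A2) both hold with probability at least $1-n^{-5}$.
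\item[(ii)] If $\|\Pi_Jf-\Pi_jf\|_*>C_*\en$, then (A1) and (A2) both hold with probability at most $n^{-5}$.
\end{itemize}
\end{proposition}

\begin{remark}
(a) Expanding \eqref{eq:rec} shows that $Z_Q$ is the expected product of the leaf weights \eqref{eq:leaf} over a random subtree in which each child is kept with probability $1/2$. On average such a subtree doubles at each level, as does the family of cells met by a curve.

(b) The maximum defining $\Xi$ is found by one pass of dynamic programming. There are $O(\log^2n)$ windows, and each involves $O(n/\log^3n)$ cells. Once the basis is tabulated, (A1) and (A2) can therefore be checked for all $j$ in $O(n\log n)$ operations.

(c) The estimator integrates to one. The closed forms of \cite[Section 4]{GP} apply to it with the multipliers $g(2^{-\widehat\jmath}\ell)$.

(d) The numerical constants are chosen to keep the proofs short. They are not calibrated for moderate samples.
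\end{remark}

\section{Probability estimation}\label{sec:prob}

For a density estimator $\widehat f$, write $\widehat\bP(A):=\int_A\widehat f\,d\sigma$.

\begin{theorem}\label{th:upper}
Let $0<s\le r$. For large $n$, every $f\in\cF_s$ and every Borel set $A\subset\bS^2$, the estimator \eqref{eq:est} satisfies
\[
\bE_f\big(\widehat\bP(A)-\bP(A)\big)^2\le C\Per(A)^2\,\frac{\log n}n.
\]
\end{theorem}

No adaptive method avoids the logarithm.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. Let $s>0$ and $0<\kappa<1/(s+1)$, and let $n\ge n_0(s,\kappa)$. Suppose that $\widehat f$ is any estimator whose risk at the uniform density satisfies
\begin{equation}\label{eq:super}
\bE_1\|\widehat f-1\|_2^2\le n^{-s/(s+1)-\kappa}.
\end{equation}
Then there are $f\in\cF_s$ and a Jordan domain $A$ with $\Per(A)\le7$ such that
\[
\big|\bE_f\widehat\bP(A)-\bP(A)\big|\ge c\,\kappa\sqrt{\frac{\log n}n}.
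\]
\end{theorem}

Suppose that an estimator attains the minimax rate over $\cF_{s'}$ for some $s'>s$, even up to logarithmic factors. Then it satisfies \eqref{eq:super} for large $n$ whenever $\kappa<\frac1{s+1}-\frac1{s'+1}$. Taking $r\ge s'$ in Theorems \ref{th:density} and \ref{th:upper}, and using Proposition \ref{pr:known}, we obtain our main conclusion.

\begin{corollary}\label{co:main}
Let $0<s<s'$, and let $C_1$ be a sufficiently large constant. Let $\cE_n$ be the set of estimators that satisfy
\[
\sup_{f\in\cF_t}\bE_f\|\widehat f-f\|_2^2\le C_1n^{-t/(t+1)}\qquad\text{for }t=s\text{ and }t=s'.
\]
Then, as $n\to\infty$,
\[
\inf_{\widehat f\in\cE_n}\ \sup_{f\in\cF_s}\ \sup_{\Per(A)\le7}\bE_f\big(\widehat\bP(A)-\bP(A)\big)^2\asymp\frac{\log n}n.
\]
If the constraint is imposed only for $t=s$, the same quantity is $O(1/n)$.
\end{corollary}

\begin{remark}
(a) The supremum over $A$ is outside the expectation. For the observed frequencies, the corresponding risk is at most $1/(4n)$.

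(b) The loss differs from the logarithmic loss in adaptive estimation of one functional \cite{Lepski,BL}. If $A$ is known in advance, one can add a multiple of $\one_A-\sigma(A)$ to \eqref{eq:est} so that it reproduces the observed frequency. This increases the integrated risk by at most $M/n$. The loss arises because the region is not known when $\widehat f$ is constructed.

(c) The regions in Theorem \ref{th:lower} are perturbed spherical caps that depend on $n$. Their boundaries are smooth and have bounded length, but we claim no uniform bound on their curvature.
\end{remark}

\section{Testing uniformity}\label{sec:test}

The distance $W_\infty(\bP,\sigma)$ is the least $t$ for which $\bP$ and $\sigma$ have a coupling supported on $\{\rho(x,y)\le t\}$. On the unit square, the empirical measure of a uniform sample lies at distance of order $(\log n)^{3/4}n^{-1/2}$ from the uniform law \cite{LS}. Proposition \ref{pr:key} gives a test on the sphere that detects smaller departures, with no assumption on the alternative.

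\begin{theorem}\label{th:test}
There are absolute constants $0<c<C$ with the following properties. For large $n$, there is a randomized test of $\bP=\sigma$ against all probability measures on $\bS^2$ with $W_\infty(\bP,\sigma)\ge C\en$ whose error probabilities are at most $1/n$. If $C$ is replaced by $c$, the least possible sum of the type I error and the worst-case type II error tends to $1$.
\end{theorem}

\section{Conclusion}

On the sphere, a finite-order KDE can choose its own cutoff, keep the minimax integrated risk, and give the probability of each region of bounded perimeter with mean squared error $O((\log n)/n)$. No estimator that adapts between two H\"older classes does better in the worst case, although $1/n$ is attainable when the smoothness is known. The sharp constant in Corollary \ref{co:main} and a practical calibration of the selection rule remain open.

\section{Appendix}\label{sec:app}

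From Section \ref{sec:lower} on, $n$ is assumed to be large.

\subsection{Proof of Proposition \ref{pr:known}}
The first bound follows from \eqref{eq:jackson} and $\Var\widehat f_j(x)\le M4^j/n$. The errors for $A$ and for its complement are opposite, so we may assume $\sigma(A)\le1/2$. Then \eqref{eq:iso} gives, for every $j$,
\begin{equation}\label{eq:varA}
\Var\int_A\widehat f_j\,d\sigma\le\frac Mn\|K_j\one_A\|_2^2\le\frac{M\sigma(A)}n\le\frac{C\Per(A)^2}n.
\end{equation}
For smooth $\varphi$, \eqref{eq:jackson} and \eqref{eq:BV} give
\[
|\langle f-K_jf,\varphi\rangle|=|\langle f-K_{j-1}f,\varphi-K_j\varphi\rangle|\le C2^{-j(s+1)}\|\nabla\varphi\|_1.
\]
Letting $\varphi\to\one_A$ bounds the bias by $Cn^{-1/2}\Per(A)$. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:lower}
Put
\[
h:=n^{-\frac1{2s+2}+\frac\kappa3},\qquad w:=n^{-\frac1{2s+2}+\frac\kappa6},
\]
so that $n^{-1/2}<w<h\to0$. With independent standard normal variables $G_k,G_k'$, define on $\bR/\mathbb Z$
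\[
W(t):=\sum_{k\ge1}k^{-3/2}(G_k\cos2\pi kt+G'_k\sin2\pi kt),\qquad\Gamma:=c_0\Big(G_0+\frac W{\sqrt{\log n}}\Big).
\]
Let $\gamma$ be the partial Fourier sum of $\Gamma$ of order $\lceil1/w\rceil$.

A centred Gaussian trigonometric polynomial of degree $m$, with pointwise variance at most $v^2$, has expected supremum norm at most $Cv\sqrt{\log(2m)}$; see \cite[Chapter 6]{Kahane}. Apply this to dyadic blocks of $W$, and to the derivative $\dot\gamma$, whose variance is at most $Cc_0^2$. We obtain
\[
\bE\|\gamma\|_\infty+\bE\int_0^1|\dot\gamma|\le Cc_0,\qquad\bE\|\Gamma-\gamma\|_\infty\le Cc_0w,\qquad\bE\|\dot\gamma\|_\infty\le Cc_0\sqrt{\log n}.
\]
By Markov's inequality we can fix an absolute $c_0>0$ such that the event
\begin{equation}\label{eq:good}
\|\gamma\|_\infty\le\tfrac14,\qquad\int_0^1|\dot\gamma|\le\tfrac12,\qquad\|\Gamma-\gamma\|_\infty\le w,\qquad\|\dot\gamma\|_\infty\le\log n
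\end{equation}
has probability at least $1/2$.

The main estimate concerns the time that two independent curves spend close to each other. Let $p_a(y):=a/(\pi(a^2+y^2))$ be the Cauchy density.

\begin{lemma}\label{le:local}
Let $\widetilde\Gamma$ be an independent copy of $\Gamma$, let $a\ge w$, and put $\Lambda_a:=\int_0^1p_a(\Gamma(t)-\widetilde\Gamma(t))\,dt$. Then $\bE\Lambda_a^q\le q!\,(C\log n)^q$ for all $q\in\bN$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
The process $X:=\Gamma-\widetilde\Gamma$ has the law of $\sqrt2\,\Gamma$. By stationarity and Minkowski's inequality, it suffices to treat the integral over $[0,1/4]$. Its $q$th moment is
\[
q!\int_{0<t_1<\dots<t_q<1/4}\bE\prod_{i=1}^qp_a(X(t_i))\,dt.
\]
Split the domain according to the set of indices $i$ with $t_i-t_{i-1}\le w$. For these indices use $p_a\le1/w$ and integrate out $t_i$. The remaining points have gaps larger than $w$. Since $p_a$ integrates to one, the expectation of the remaining product is at most the maximum of the Gaussian density at these points. The moment is therefore at most $q!\,2^q\max_{m\le q}\mathcal I_m$, where
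\[
\mathcal I_m:=\int\det\operatorname{Cov}\big(X(t_1),\dots,X(t_m)\big)^{-1/2}dt
\]
and the integral is over $0<t_1<\dots<t_m<1/4$ with gaps larger than $w$.

Let $I_i=[t_i,t_{i+1}]$ have length $\Delta_i$, for $1\le i<m$. We may assume that these lengths are distinct. Add the intervals $I_0=[t_1-\frac14,t_1]$ and $I_m=[t_m,t_m+\frac14]$. For $1\le i<m$, let $I_i^-$ and $I_i^+$ be the nearest intervals longer than $I_i$ on its left and on its right, and let $R_i$ be the smaller of their lengths. Write $W(I)$ for the increment of $W$ over $I$. We claim that
\begin{equation}\label{eq:lnd}
\Var\big(W(I_i)\,\big|\,W(I_{i'}):|I_{i'}|>\Delta_i\big)\ge c\,\Delta_i^2\big(1+\log(R_i/\Delta_i)\big).
\end{equation}

To prove this, drop the index $i$. Let $t_*$ be the midpoint of $I$, let $d:=\lfloor\log_2(R/\Delta)\rfloor+1$, and put
\[
\varphi_0(t):=\sum_{p=0}^{d-1}g\Big(\frac{t-t_*}{2^p\Delta}\Big).
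\]
This function is nonnegative, equals $d$ on $I$, and has integral at most $4R$. It vanishes on every interval longer than $I$, except possibly $I^\pm$. Its Fourier coefficients satisfy $|\widehat\varphi_0(k)|\le C\min\{R,|k|^{-1},\Delta^{-1}k^{-2}\}$. Hence $\sum_k|k||\widehat\varphi_0(k)|^2\le Cd$.

Subtract from $\varphi_0$ two rescaled copies of $g$, with supports of length $R$ inside $I^-$ and $I^+$, so that the integrals over $I^\pm$ vanish. Subtract a third copy, with support of length $1/4$ outside $\bigcup_{i'}I_{i'}$, so that the total integral vanishes. The three heights are bounded by an absolute constant. The resulting function $\varphi$ therefore still satisfies $\sum_k|k||\widehat\varphi(k)|^2\le Cd$.

It follows that $\varphi$ has a periodic primitive
\[
F(t)=\sum_{k\ge1}k^{-3/2}(a_k\cos2\pi kt+a'_k\sin2\pi kt),\qquad\sum_k(a_k^2+a_k'^2)\le Cd.
\]
Its increment over $I$ is $d\Delta$, and its increment over each longer interval is zero. Let $\ell$ be the increment over $I$ minus any linear combination of increments over longer intervals. By the Cauchy--Schwarz inequality, $(d\Delta)^2=\ell(F)^2\le Cd\Var\ell(W)$. This proves \eqref{eq:lnd}.

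The determinant is unchanged if we pass to the increments and $X(t_1)$. Condition successively on the increments in order of decreasing length, and take $X(t_1)$ last. Its conditional variance is at least $2c_0^2$, because of the constant term. Thus
\[
\det\operatorname{Cov}\big(X(t_1),\dots,X(t_m)\big)^{-1/2}\le C^m\prod_{i=1}^{m-1}\frac{\sqrt{\log n}}{\Delta_i\sqrt{1+\log(R_i/\Delta_i)}}.
\]
Arrange $I_1,\dots,I_{m-1}$ in a binary tree: the longest is the root, and the intervals to its left and to its right form the two subtrees, recursively. Then $R_i$ is the length of the parent of $I_i$, or $1/4$ for the root. There are at most $4^m$ such trees. For each tree, integrate the lengths from the leaves towards the root, using
\[
\int_w^R\frac{d\Delta}{\Delta\sqrt{1+\log(R/\Delta)}}\le2\sqrt{\log n}.
\]
This gives $\mathcal I_m\le(C\log n)^m$ and proves the lemma.
\end{proof}

\textit{The densities and the regions.} We use the height $z\in[-1,1]$ and the longitude $2\pi t$ as coordinates, so that $d\sigma=\frac12dz\,dt$. Define
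\[
\Theta_0(y):=\frac y{y^2+w^2}-\frac y{y^2+h^2},\qquad\Theta(y):=g(4y)\Theta_0(y),\qquad\tau:=\frac{c_1}{\sqrt{n\log n}},
\]
where $c_1$ is a small absolute constant. On the event \eqref{eq:good}, put
\[
f_\gamma:=1+\tau\,\Theta(z-\gamma(t)),\qquad A_\gamma:=\{z>\gamma(t)\},\qquad b_\gamma:=\one_{A_\gamma}-\one_{A_{\gamma+h}}.
\]
The boundaries of $A_\gamma$ and $A_{\gamma+h}$ lie in $\{|z|\le1/2\}$. Both sets are Jordan domains, with perimeter at most $2\pi+\frac2{\sqrt3}\int|\dot\gamma|<7$.

The function $f_\gamma-1$ is supported in $\{|z|\le1/2\}$, and it has integral zero because $\Theta$ is odd. We have $\|\Theta^{(m)}\|_\infty\le C_mw^{-m-1}$. Bernstein's inequality gives $\|\gamma^{(m)}\|_\infty\le C_mw^{1-m}\log n$ for $m\ge1$. By the chain rule and interpolation,
\[
\|f_\gamma-1\|_{C^s}\le C_s\tau(\log n)^{s+1}w^{-s-1}\longrightarrow0.
\]
Hence $f_\gamma\in\cF_s$. Moreover,
\begin{equation}\label{eq:truth}
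\langle f_\gamma-1,b_\gamma\rangle=\frac\tau2\int_0^h\Theta_0(y)\,dy=\frac\tau4\log\frac{h^2+w^2}{2w^2}\ge\frac{c_1\kappa}{13}\,\en.
\end{equation}

\textit{Overlaps.} The Fourier transform of $\Theta_0$ is $-i\pi\operatorname{sgn}(\omega)(e^{-w|\omega|}-e^{-h|\omega|})$. Therefore
\[
\int_\bR\Theta_0(z)\Theta_0(z+y)\,dz=\pi^2(p_{2w}-2p_{w+h}+p_{2h})(y).
\]
Replacing $\Theta_0$ by $\Theta$ changes the left side by at most $2\|\Theta_0\|_{L^1(\bR)}\|\Theta-\Theta_0\|_\infty\le Ch^2\log n\le1$. Also $p_a(y+v)\le3p_a(y)$ when $|v|\le a$.

Let $\Lambda:=\Lambda_{2w}+\Lambda_{2h}$. If two copies $\Gamma,\widetilde\Gamma$ both satisfy \eqref{eq:good}, these facts give
\begin{align}
n\langle f_\gamma-1,f_{\widetilde\gamma}-1\rangle&\le\frac{c_1^2(15\Lambda+1)}{\log n},\label{eq:ov1}\\
0\le\langle b_\gamma,b_{\widetilde\gamma}\rangle&=\frac12\int_0^1(h-|\gamma-\widetilde\gamma|)_+\,dt\le Ch^2\Lambda.\label{eq:ov2}
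\end{align}

\textit{Change of measure.} Let $\varpi$ be the law of $\Gamma$ conditioned on \eqref{eq:good}, and let $L_\gamma:=\prod_if_\gamma(X_i)$. Then
\[
\bE_1L_\gamma L_{\widetilde\gamma}=\langle f_\gamma,f_{\widetilde\gamma}\rangle^n\le\exp\big(n\langle f_\gamma-1,f_{\widetilde\gamma}-1\rangle\big).
\]
By Fubini's theorem and the Cauchy--Schwarz inequality,
\begin{align*}
\Big|\int\bE_{f_\gamma}\langle\widehat f-1,b_\gamma\rangle\,d\varpi\Big|^2
&=\Big|\bE_1\Big\langle\widehat f-1,\int L_\gamma b_\gamma\,d\varpi\Big\rangle\Big|^2\\
&\le\bE_1\|\widehat f-1\|_2^2\iint\langle b_\gamma,b_{\widetilde\gamma}\rangle\,\bE_1L_\gamma L_{\widetilde\gamma}\,d\varpi\,d\varpi.
\end{align*}
By \eqref{eq:ov1} and \eqref{eq:ov2}, the double integral is at most $Ch^2\,\bE[\Lambda\exp(15c_1^2\Lambda/\log n)]$. If $c_1$ is small enough, Lemma \ref{le:local} bounds this by $Ch^2\log n$. By \eqref{eq:super}, the right side of the display is then at most $Cn^{-1-\kappa/3}\log n$.

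Comparing with \eqref{eq:truth}, we find a curve $\gamma$ with $\bE_{f_\gamma}\langle f_\gamma-\widehat f,b_\gamma\rangle\ge c_1\kappa\en/14$. Under $f_\gamma$, the bias for one of the regions $A_\gamma$ and $A_{\gamma+h}$ is at least half of this in absolute value. \qed

\subsection{Three lemmas for the selection rule}
Here $f$ is any density with $f\le M$.

\begin{lemma}\label{le:block}
There is $\lambda\ge31$ such that, with probability at least $1-n^{-8}$,
\[
\|T\bP_n-Tf\|_{L^2(B)}\le\lambda\en
\]
for all $j_0\le l\le J$, all $B\in\cQ_{l-j_0}$ and all $T\in\{\Pi_l,\Pi_{l+1},K_{l-1}\}$.
\end{lemma}

\begin{proof}
We use Talagrand's inequality in the following form \cite{Bousquet}. Let $S=\sup_\varphi|\int\varphi\,d(\bP_n-\bP)|$ over a countable family of functions that are bounded by $b$ and have variances at most $v$. Then $S\le C(\bE S+\sqrt{vx/n}+bx/n)$ with probability at least $1-e^{-x}$.

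The norm in the lemma is such a supremum, over $\varphi=Tu$ with $u$ in a dense subset of the unit ball of $L^2(B)$. Here $v\le M$, $b\le C2^l\le C/\en$, and $\bE S^2\le C\sigma(B)4^l/n\le C\en^2$. Take $x=10\log n$ and a union bound over the $O(n)$ choices.
\end{proof}

The group sizes add up to more than $n$ with probability at most $e^{-n/6}$. At this cost we may extend the sample indefinitely, so that the groups are independent Poisson processes of intensity $\nu f\,d\sigma$. Statistics attached to disjoint cells are then independent. For a window $(b,k)$ and $Q\in\cQ_b$, put $\eta:=\delta/k$ and
\[
e_Q:=\bE U_Q=\sum_{l=b}^{b+k-1}2^{b-l}\sum_{Q'\in\cQ_l,\ Q'\subset Q}|\mu_{Q'}|^2.
\]

\begin{lemma}\label{le:leaf}
Let $(b,k)$ be a window above $j$, and let $Q\in\cQ_b$. Then
\[
1+\eta e_Q\le\bE Z_Q\le2(1+\eta e_Q),\qquad\Var Z_Q\le\frac{(\bE Z_Q)^2}{200k}.
\]
Under the assumption of Proposition \ref{pr:key}(i), we also have $\bE Z_Q\le1+16^{-k}$.
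\end{lemma}

\begin{proof}
Stack the coefficients in \eqref{eq:leaf} into vectors $Y=\mu+\xi$ and $Y'=\mu+\xi'$. Then $U_Q=\DD Y\cdot Y'$, where $\DD$ is diagonal, has entries in $(0,1]$, and satisfies $\operatorname{tr}\DD^2=m_0k$. The vectors $\xi,\xi'$ are independent and centred, with covariance at most $MI$. Hence $\Var U_Q\le2Me_Q+M^2m_0k$. By the choice of $\delta$,
\[
\eta^2\Var U_Q\le\frac{(1+\eta e_Q)^2}{200k}.
\]
Taking the positive part does not decrease the mean or increase the variance, and $\bE Z_Q\le1+\eta e_Q+\eta\sqrt{\Var U_Q}$. This proves the displayed bounds of the lemma.

For the last assertion we need a lower tail bound for $U_Q$. Suppose that $|t|_\infty\le\log n$. The function $u=\nu^{-1/2}\sum_{Q'}t_{Q'}\cdot\psi_{Q'}$ satisfies $|u|\le Cn^{-1/2}2^{J-2j_0}\log n\le1$, so
\[
\bE e^{t\cdot\xi}=\exp\Big(\nu\int(e^u-1-u)f\,d\sigma\Big)\le e^{M|t|^2}.
\]
In particular, $\Omega:=\{|\xi|_\infty\le\log n\}$ has probability at least $1-n^{-21}$. Define $\Omega'$ in the same way from $\xi'$. On $\Omega$, a coordinate $t_\alpha$ with $|t_\alpha|>\log n$ satisfies $t_\alpha\xi_\alpha\le t_\alpha^2$. Treating such coordinates separately gives
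\begin{equation}\label{eq:subg}
\bE\one_\Omega e^{t\cdot\xi}\le e^{M|t|^2}\qquad\text{for every }t.
\end{equation}

Under the assumption of (i), $e_Q\le|\mu|^2\le k4^{j-b}\le k4^{-4k}\le1$. Let $a:=1/(6M)$. Applying \eqref{eq:subg} to $\xi'$ gives
\[
\bE\big[\one_{\Omega'}e^{-aU_Q}\,\big|\,\xi\big]\le\exp\big(a|\DD Y|+Ma^2|\DD Y|^2\big)\le e^2\exp\big(4Ma^2|\DD\xi|^2\big).
\]
Let $G$ be an independent standard Gaussian vector. A second use of \eqref{eq:subg} gives
\[
\bE\one_\Omega e^{4Ma^2|\DD\xi|^2}=\bE\one_\Omega e^{\sqrt{8M}\,a\,\DD G\cdot\xi}\le\bE e^{|\DD G|^2/4}\le e^{m_0k}.
\]
Since $a/\delta\ge m_0+10$, Markov's inequality yields $\Pr(\eta U_Q\le-1)\le e^{-8k}+n^{-20}$. Also $\bE(\eta U_Q)^2\le1$. By the Cauchy--Schwarz inequality,
\[
\bE Z_Q\le1+\eta e_Q+e^{-4k}+n^{-10}\le1+16^{-k},
\]
where we used $k\ge k_0$ and $16^k\le n^2$.
\end{proof}

Put $\Phi(x):=\log((1+e^x)/2)=x/2+\log\cosh(x/2)$. For $0\le x\le1$,
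\begin{equation}\label{eq:Phi}
x/2+x^2/10\le\Phi(x)\le x.
\end{equation}

\begin{lemma}\label{le:var}
Let $Q\in\cQ_i$ with $b-k\le i\le b$. Attach to the cells of $\cQ_b$ inside $Q$ independent variables $\widetilde Z\ge0$ with $\bE\widetilde Z\ge1$ and $\Var\widetilde Z\le(\bE\widetilde Z)^2/(200k)$. Extend them upwards by \eqref{eq:rec}. If $\log\bE\widetilde Z_{Q'}\le1/4$ for all strict subcells $Q'$ of $Q$ down to level $b$, then
\[
\Var\widetilde Z_Q\le(\bE\widetilde Z_Q)^2/(10k).
\]
\end{lemma}

\begin{proof}
The case $i=b$ is immediate. For each cell put $x=\log\bE\widetilde Z\ge0$ and $v=\log\big(\bE\widetilde Z^2/(\bE\widetilde Z)^2\big)$. Let $x_\alpha,v_\alpha$, $\alpha=1,\dots,4$, be the values at its children. By independence,
\[
x=\sum_\alpha\Phi(x_\alpha),\qquad v=\sum_\alpha\log\Big(1+\frac{e^{2x_\alpha}(e^{v_\alpha}-1)}{(1+e^{x_\alpha})^2}\Big)\le\frac14\sum_\alpha e^{x_\alpha}(e^{v_\alpha}-1).
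\]
Let $\omega_0=1/(200k)$ and $\omega_{m+1}=\omega_m(1+2\omega_m)$. By induction, $\omega_m\le\omega_0(1+4\omega_0)^m\le2\omega_0$ for $m\le k$.

We claim that $v\le\omega_m(1+4x)$ at level $b-m$. This holds for $m=0$. Suppose that it holds for the children of a cell. Since $x_\alpha\le1/4$, we have $v_\alpha\le2\omega_m$, $e^{v_\alpha}-1\le v_\alpha(1+2\omega_m)$ and $e^{x_\alpha}(1+4x_\alpha)\le1+8x_\alpha$. Therefore
\[
v\le\omega_{m+1}\Big(1+2\sum_\alpha x_\alpha\Big)\le\omega_{m+1}(1+4x),
\]
by \eqref{eq:Phi}. This proves the claim. At $Q$ we have $x\le1$, so $v\le1/(20k)$ and $e^v-1\le1/(10k)$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:key}}

\textit{Part (i).} For $l\ge j$ and $B\in\cQ_{l-j_0}$,
\[
\|(\Pi_{l+1}-\Pi_l)f\|_{L^2(B)}^2\le4^{j_0}/\nu\le960\,\en^2\le\lambda^2\en^2.
\]
So (A1) holds on the event of Lemma \ref{le:block}.

Fix a window and a level $i$. By Lemma \ref{le:leaf} and \eqref{eq:Phi}, we have $0\le\log\bE Z_Q\le4^k16^{-k}$ on all levels from $b-k$ to $b$. Lemma \ref{le:var} then gives $\bE(Z_Q-1)^2\le1/k$. By Chebyshev's inequality and the independence of the $60$ copies, $\Pr(S_Q>y)\le e^{-120y}$ for $y>0$. Hence $\bE e^{60S_Q}\le2$.

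There are at most $2^{6m}$ subtrees with $m$ nodes that contain the root. Consequently
\[
\bE e^{\Xi(b,k,i)}\le\sum_{m\ge1}2^{6m}2^me^{-6m}\le1,
\]
and $\Pr(\Xi(b,k,i)>10\log n)\le n^{-10}$. A union bound over the $O(\log^3n)$ triples $(b,k,i)$ proves (i).

\medskip
\textit{Part (ii).} Assume that (A1) and (A2) both hold with probability greater than $n^{-5}$. We deduce a deterministic bound on $\|\Pi_Jf-\Pi_jf\|_*$. First, (A1) intersects the event of Lemma \ref{le:block}, so
\begin{equation}\label{eq:blocks}
\sum_{Q\in\cQ_l,\ Q\subset B}|\mu_Q|^2\le C\log n,\qquad j\le l<J,\quad B\in\cQ_{l-j_0}.
\end{equation}

Fix a Jordan domain $D$ with perimeter $L$. By passing to the complement we may assume $\sigma(D)\le1/2$. Let $\cT_l$ be the set of cells of $\cQ_l$ whose closure meets $\partial D$. The parent of a cell of $\cT_{l+1}$ is in $\cT_l$. Cutting $\partial D$ into arcs of length $2^{-l}$ shows that $|\cT_l|\le C_0(1+L2^l)$, with $C_0\ge1$ absolute. The coefficient $\langle\one_D,\psi_Q\rangle$ vanishes for $Q\in\cQ_l\setminus\cT_l$, and by \eqref{eq:iso},
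\begin{equation}\label{eq:coef}
|\langle\one_D,\psi_Q\rangle|\le C\min\{2^{-l},2^lL^2\},\qquad\sum_{Q\in\cQ_l}|\langle\one_D,\psi_Q\rangle|\le CL\min\{1,L2^l\}.
\end{equation}
Put $\beta_l:=\sum_{Q\in\cT_l}|\mu_Q||\langle\one_D,\psi_Q\rangle|$. Since $\nu\asymp n$, it suffices to prove
\begin{equation}\label{eq:goal}
\sum_{j\le l<J}\beta_l\le CL\sqrt{\log n}.
\end{equation}

Let $l_0$ be the least integer $l\ge j$ with $L2^l\ge1$, and put $N_l:=2C_0L2^l$. Then $|\cT_l|\le N_l$ for $l\ge l_0$, and $|\cT_l|\le C_0+N_l$ for every $l$. In Steps 1--3 we fix a window $(b,k)$ above $l_0$, which is also a window above $j$, and prove
\begin{equation}\label{eq:energy}
\sum_{l=b}^{b+k-1}2^{-l}\sum_{Q\in\cT_l}|\mu_Q|^2\le CL.
\end{equation}
The point is that the right side does not grow with $k$.

\medskip
\textit{Step 1: few cells are likely to have a large score.} Let $b-k\le i\le b$ and $t\ge1$. Let $H\subset\cT_i$ be a deterministic set with $\Pr(S_Q\ge t)\ge1/2$ for all $Q\in H$. We claim that
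\begin{equation}\label{eq:count}
|H|\le C\log n+CN_ie^{-6t}.
\end{equation}
We may assume $|H|\ge100\log n$. By Hoeffding's inequality, with probability at least $1-n^{-12}$, at least a quarter of the cells of $H$ have $S_Q\ge t$. Choose an outcome for which this and (A2) both hold.

Let $m\ge|H|/4$ be the number of these cells, and let $\cR$ consist of them and their ancestors. Then
\[
|\cR|\le1+\sum_{l=0}^i\min\{m,\ C_0+N_i2^{l-i}\}\le C\log n+m\big(3+\log_2(N_i/m)\big).
\]
By (A2), $60tm\le10\log n+6|\cR|$. So either $m\le C\log n$, or $60t\le19+6\log_2(N_i/m)$. In the second case $m\le9N_ie^{-6t}$. This proves \eqref{eq:count}.

\medskip
\textit{Step 2: a deterministic recursion.} At level $b$, put $x_Q:=\log\bE Z_Q\ge0$ for $Q\in\cT_b$, and $x_Q:=0$ for the other cells. On the levels from $b$ up to $b-k$, define recursively
\[
x^\circ_Q:=x_Q\one_{\{x_Q\le1/4\}},\qquad x_Q:=\sum_{Q'\text{ child of }Q}\Phi(x^\circ_{Q'})\quad\text{for }Q\notin\cQ_b.
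\]
These numbers vanish outside the sets $\cT_i$. Call $Q$ \emph{saturated} if $x_Q>1/4$.

Let $Q$ be saturated. For each $Q'\in\cQ_b$ inside $Q$, put $\widetilde Z_{Q'}:=Z_{Q'}$ if $Q'$ belongs to $\cT_b$ and is not contained in a saturated strict subcell of $Q$. Otherwise put $\widetilde Z_{Q'}:=Z_{Q'}/\bE Z_{Q'}\le Z_{Q'}$. Extend $\widetilde Z$ by \eqref{eq:rec}. The recursion is monotone, so $Z_Q\ge\widetilde Z_Q$.

By induction on the level, $\log\bE\widetilde Z$ equals $0$ on the cells contained in a saturated strict subcell of $Q$, and equals $x$ on the other cells. Thus $\bE\widetilde Z_Q=e^{x_Q}$, and Lemma \ref{le:var} applies. Chebyshev's inequality gives $\Pr(Z_Q<0.9e^{x_Q})\le10/k$. Since $x_Q>1/4$, we have $0.9e^{x_Q}-1\ge0.1e^{x_Q}$. Therefore
\[
\Pr\big(S_Q\ge x_Q+\log(\sqrt k/10)\big)\ge1-600/k\ge1/2.
\]

By \eqref{eq:count}, for each integer $y\ge0$ at most $C\log n+CN_ik^{-3}e^{-6y}$ saturated cells of $\cT_i$ have $x_Q\ge y$. Also $e^{x_Q}\le C2^k\log n$ for every cell. At level $b$ this follows from \eqref{eq:blocks} and Lemma \ref{le:leaf}, and on the other levels $x_Q\le1$. Summing over $y$ gives
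\begin{equation}\label{eq:sat}
\sum_{Q\in\cT_i\text{ saturated}}e^{x_Q}\le C2^k\log^2n+CN_ik^{-3}\le N_ik^{-2}.
\end{equation}
The last inequality uses $N_i\ge2^{i-l_0}\ge8^k$ and $k\ge k_0$.

\medskip
\textit{Step 3: the mass along the curve is small.} Put $m_i:=N_i^{-1}\sum_{Q\in\cT_i}x^\circ_Q\le1/4$. For $b-k\le i<b$, \eqref{eq:Phi} and the Cauchy--Schwarz inequality give
\[
\sum_{Q\in\cT_i}x_Q=\sum_{Q'\in\cT_{i+1}}\Phi(x^\circ_{Q'})\ge N_{i+1}\Big(\frac{m_{i+1}}2+\frac{m_{i+1}^2}{10}\Big).
\]
Since $N_{i+1}=2N_i$, it follows from \eqref{eq:sat} that
\[
m_i\ge m_{i+1}+m_{i+1}^2/5-k^{-2}.
\]
Suppose that $m_b\ge20/k$. By induction, $m_i\ge m_{i+1}+m_{i+1}^2/10$ for all these $i$. Hence $1/m_i\le1/m_{i+1}-1/11$. After $k$ steps we get $1/m_{b-k}\le k/20-k/11<0$, which is impossible. So $m_b<20/k$.

By Lemma \ref{le:leaf} and \eqref{eq:sat},
\[
\frac\delta k\sum_{Q\in\cT_b}e_Q\le\sum_{Q\in\cT_b}(e^{x_Q}-1)\le2N_bm_b+N_bk^{-2}\le\frac{41N_b}k.
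\]
The left side of \eqref{eq:energy} is at most $2^{-b}\sum_{Q\in\cT_b}e_Q$, so \eqref{eq:energy} follows.

\medskip
\textit{Step 4: summation over the levels.} By \eqref{eq:coef}, \eqref{eq:energy} and the Cauchy--Schwarz inequality, every window above $l_0$ satisfies
\[
\sum_{l=b}^{b+k-1}\beta_l\le C\sqrt L\Big(\sum_{l=b}^{b+k-1}2^{-l}|\cT_l|\Big)^{1/2}\le CL\sqrt k.
\]
Start with $b_1=l_0+4k_0$, and define
\[
k_p=\min\big\{\lfloor(b_p-l_0)/4\rfloor,\ J-2j_0-b_p\big\},\qquad b_{p+1}=b_p+k_p,
\]
for as long as $k_p\ge k_0$. Each $(b_p,k_p)$ is a window above $l_0$. The numbers $b_p-l_0$ grow by a factor of at least $9/8$ at each step, except possibly the last. So $\sum_p\sqrt{k_p}\le C\sqrt J$, and the levels covered by these windows contribute at most $CL\sqrt{\log n}$ to \eqref{eq:goal}.

At most $5k_0+2j_0\le6k_0$ levels in $[l_0,J)$ are not covered. For each of them, \eqref{eq:blocks} gives
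\[
\beta_l\le C2^{-l}\big(|\cT_l|\,|\cT_{l-j_0}|\log n\big)^{1/2}\le CL\Big(\frac{\sqrt{\log n}}{\sqrt{L2^l}}+(\log n)^{1/4}\Big).
\]
Their total is again at most $CL\sqrt{\log n}$.

Finally, the levels $j\le l<\min\{l_0,J\}$ satisfy $L2^l<1$. For these, \eqref{eq:blocks} and \eqref{eq:coef} give $\beta_l\le CL^22^l\sqrt{\log n}$, and the sum is at most $CL\sqrt{\log n}$. This proves \eqref{eq:goal}. \qed

\subsection{Proofs of Theorems \ref{th:density} and \ref{th:upper}}
Let $f\in\cF_s$. Let $j_s$ be the least integer with $2^{j_s(s+1)}\ge C_s\sqrt n$, where $C_s$ is a large constant. Then $j_0\le j_s\le J$. By \eqref{eq:taylor}, the assumption of Proposition \ref{pr:key}(i) holds at $j_s$. By \eqref{eq:jackson} and \eqref{eq:taylor}, we also have $\|(\Pi_{j_s}-K_{j_s-1})f\|_{L^2(B)}\le\en$ for $B\in\cQ_{j_s-j_0}$.

Hence there is an event $E$, of probability at least $1-n^{-4}$, on which the conclusion of Lemma \ref{le:block} holds, $j_s$ is accepted, and every accepted $j$ satisfies $\|\Pi_Jf-\Pi_jf\|_*\le C_*\en$. On $E$ we have $\widehat\jmath\le j_s$, which is the assertion about the order.

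\medskip
\textit{Bias on $E$.} Write $j=\widehat\jmath$ and $u:=(\Pi_j-K_{j-1})f$. Since $(I-K_j)K_{j-1}=0$,
\begin{equation}\label{eq:split}
f-K_jf=(I-K_j)(f-\Pi_jf+u).
\end{equation}
By (A1), (A3) and Lemma \ref{le:block}, the functions $u$ and $(\Pi_{l+1}-\Pi_l)f$, $j\le l<J$, have $L^2$ norm at most $5\lambda\en$ on each of their respective blocks $B$. There are $6\cdot4^{l-j_0}\le6\cdot4^l/\log n$ blocks for level $l$. Hence
\begin{equation}\label{eq:b2}
\|f-K_jf\|_2\le\|f-\Pi_{j_s}f\|_2+C\sum_{l=j}^{j_s}\frac{2^l}{\sqrt n}\le Cn^{-s/(2s+2)}.
\end{equation}

By \eqref{eq:taylor} and \eqref{eq:coef}, $\|f-\Pi_Jf\|_*\le C2^{-J(s+1)}\le C\en$. Thus $\|f-\Pi_jf\|_*\le C\en$. For smooth $\varphi$, put $\chi:=\varphi-K_j\varphi$. The two-dimensional Sobolev inequality on a cell $B\in\cQ_{j-j_0}$ gives
\[
\|\chi\|_{L^2(B)}\le C\big(\|\nabla\chi\|_{L^1(B)}+2^j\|\chi\|_{L^1(B)}\big).
\]
Using \eqref{eq:split}, \eqref{eq:dual} and \eqref{eq:BV}, we obtain
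\[
|\langle f-K_jf,\varphi\rangle|\le C\en\|\nabla\chi\|_1+C\en\sum_B\|\chi\|_{L^2(B)}\le C\en\|\nabla\varphi\|_1.
\]
Therefore
\begin{equation}\label{eq:bstar}
\|f-K_jf\|_*\le C\en.
\end{equation}

For the pointwise bias, choose $l$ with $2^l\asymp\en^{-1/(s+1)}$ and write
\[
f-K_jf=K_l(f-K_jf)+(I-K_j)(f-K_lf).
\]
The first term is at most $C2^l\en$ in absolute value, by \eqref{eq:dual}, \eqref{eq:loc} and \eqref{eq:bstar}. The second is at most $C2^{-ls}$, by \eqref{eq:loc} and \eqref{eq:jackson}. So
\begin{equation}\label{eq:binf}
\|f-K_jf\|_\infty\le C\en^{s/(s+1)}.
\end{equation}

\medskip
\textit{Theorem \ref{th:density}.} For every $x$,
\[
\bE_f\one_E\big(\widehat f(x)-K_{\widehat\jmath}f(x)\big)^2\le\sum_{j\le j_s}\Var\widehat f_j(x)\le C4^{j_s}/n\le Cn^{-s/(s+1)}.
\]
We always have $\|\widehat f-f\|_\infty\le Cn$, so the complement of $E$ contributes $O(n^{-2})$ to both risks. Together with \eqref{eq:b2} and \eqref{eq:binf}, this proves the theorem.

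\medskip
\textit{Theorem \ref{th:upper}.} By \eqref{eq:varA},
\[
\bE_f\Big(\int_A(\widehat f-K_{\widehat\jmath}f)\,d\sigma\Big)^2\le\sum_{j\le J}\Var\int_A\widehat f_j\,d\sigma\le C\Per(A)^2\en^2.
\]
By \eqref{eq:dual}, the remaining error is at most $\Per(A)\|f-K_{\widehat\jmath}f\|_*$ in absolute value. This norm is at most $C\en$ on $E$, by \eqref{eq:bstar}. On the complement of $E$ it is at most $C$, by \eqref{eq:iso}. The theorem follows. \qed

\subsection{Proof of Theorem \ref{th:test}}
\textit{Upper bound.} Let $J_1:=J-c_2$, where $c_2$ is a large fixed integer. Then $n\sigma(Q)$ exceeds a large multiple of $\log n$ for every $Q\in\cQ_{J_1}$. First reject if $\bP_n(Q)/\sigma(Q)\notin[3/4,3/2]$ for some such $Q$. By Chernoff's inequality, this has probability at most $n^{-2}$ under $\sigma$. It has probability at least $1-n^{-2}$ if $\bP(Q)/\sigma(Q)\notin[1/2,2]$ for some $Q$. So we may assume that all these ratios lie in $[1/2,2]$.

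Replace each observation by a uniform point of its cell in $\cQ_{J_1}$. The new sample has a piecewise constant density $f$, with $1/2\le f\le2$, $\Pi_Jf=f$ and $W_\infty(\bP,f\sigma)\le C\en$. Apply the construction of Section \ref{sec:est} to the new sample, with $M=2$ and $r=1$. Reject unless (A1) and (A2) hold at $j=j_0$ and $\|\Pi_{j_0}\bP_n-1\|_2\le3\lambda\en$.

By Proposition \ref{pr:key}(i) and Lemma \ref{le:block}, the total type I error is at most $1/n$. Suppose now that the test accepts with probability greater than $1/n$. Then Proposition \ref{pr:key}(ii), Lemma \ref{le:block} and \eqref{eq:iso} give
\[
\|f-1\|_*\le\|f-\Pi_{j_0}f\|_*+C\|\Pi_{j_0}f-1\|_2\le C\en.
\]

Let $F$ be a closed set and $F^t$ its closed $t$-neighbourhood. Put $G:=F^t\setminus F$ and $\varphi:=(1-\rho(\cdot,F)/t)_+$. Using $f\ge1/2$ and \eqref{eq:dual},
\[
\int_Ff\,d\sigma\le\int\varphi f\,d\sigma-\frac12\int_G\varphi\,d\sigma\le\sigma(F)+\Big(\frac12+\frac{C\en}t\Big)\sigma(G).
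\]
For $t=2C\en$ the right side equals $\sigma(F^t)$. By Strassen's theorem \cite{Strassen}, these inequalities for all closed $F$ imply $W_\infty(f\sigma,\sigma)\le t$. Hence $W_\infty(\bP,\sigma)\le C\en$, as required.

\medskip
\textit{Lower bound.} Take $m\ge cn/\log n$ disjoint caps of measure $p=(\log n)/(2n)$. Let $\bP^{(i)}$ be uniform on the complement of the $i$th cap. Then $W_\infty(\bP^{(i)},\sigma)\ge c\en$. The likelihood ratios $L_i$ of the sample satisfy $\bE_1L_i^2=(1-p)^{-n}=O(\sqrt n)$, and for $i\ne i'$,
\[
\bE_1L_iL_{i'}=\Big(\frac{1-2p}{(1-p)^2}\Big)^n\le1.
\]
The $\chi^2$ divergence of their uniform mixture from the null is therefore $O(\sqrt n/m)$. It tends to zero, and so does the total variation distance. \qed

\begin{thebibliography}{99}\small
\bibitem{AC} T. Alberts and J. Clark. Nested critical points for a directed polymer on a disordered diamond lattice. \emph{J. Theoret. Probab.} 32 (2019), 64--89.
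\bibitem{Alpert} B. K. Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24 (1993), 246--262.
\bibitem{ACHZ} E. Arias-Castro, E. J. Cand\`es, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36 (2008), 1726--1757.
\bibitem{ADH} E. Arias-Castro, D. L. Donoho and X. Huo. Adaptive multiscale detection of filamentary structures in a background of uniform random points. \emph{Ann. Statist.} 34 (2006), 326--349.
\bibitem{BKMP} P. Baldi, G. Kerkyacharian, D. Marinucci and D. Picard. Adaptive density estimation for directional data using needlets. \emph{Ann. Statist.} 37 (2009), 3362--3395.
\bibitem{Berman} S. M. Berman. Local nondeterminism and local times of Gaussian processes. \emph{Indiana Univ. Math. J.} 23 (1973), 69--94.
\bibitem{BR} P. J. Bickel and Y. Ritov. Nonparametric estimators which can be ``plugged-in''. \emph{Ann. Statist.} 31 (2003), 1033--1053.
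\bibitem{Bousquet} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334 (2002), 495--500.
\bibitem{BL} L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.} 24 (1996), 2524--2535.
\bibitem{Cai} T. T. Cai. Adaptive wavelet estimation: a block thresholding and oracle inequality approach. \emph{Ann. Statist.} 27 (1999), 898--924.
\bibitem{CZ} S. Chatterjee and O. Zeitouni. Thresholds for detecting an anomalous path from noisy environments. \emph{Ann. Appl. Probab.} 28 (2018), 2635--2663.
\bibitem{CGKPP} G. Cleanthous, A. G. Georgiadis, G. Kerkyacharian, P. Petrushev and D. Picard. Kernel and wavelet density estimators on manifolds and more general metric spaces. \emph{Bernoulli} 26 (2020), 1832--1862.
\bibitem{DaiXu} F. Dai and Y. Xu. \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer, 2013.
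\bibitem{DSH} A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. \emph{Ann. Statist.} 51 (2023), 1510--1533.
\bibitem{GP} A. G. Georgiadis and A. P. Percival. Rate-optimal and computationally efficient nonparametric density and probability estimation on the circle and the sphere. arXiv:2511.13664, 2025.
\bibitem{GN} E. Gin\'e and R. Nickl. Adaptive estimation of a distribution function and its density in sup-norm loss by wavelet and spline projections. \emph{Bernoulli} 16 (2010), 1137--1163.
\bibitem{HWC} P. Hall, G. S. Watson and J. Cabrera. Kernel density estimation with spherical data. \emph{Biometrika} 74 (1987), 751--762.
\bibitem{Kahane} J.-P. Kahane. \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press, 1985.
\bibitem{LS} T. Leighton and P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9 (1989), 161--187.
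\bibitem{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35 (1990), 454--466.
\bibitem{OPW} F. Otto, M. Palmieri and C. Wagner. On minimizing curves in a Brownian potential. arXiv:2503.12471, 2025.
\bibitem{Strassen} V. Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36 (1965), 423--439.
\end{thebibliography}

\end{document}
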